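# The Optimal Sign of Cost Dependency under a Reward Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-period model of Solan, Tabbach, and Zhao (2025), a principal with budget $w$ chooses a rewarding rule and the joint distribution of an agent's two private costs, each uniform on $[0,1]$. We ask whether she does better with positively or negatively dependent costs. The dependency may have any strength and shape, provided that the second cost is stochastically monotone in the first. We find an optimal scheme for every budget in the non-trivial range $0<w<\frac32$. The best sign changes twice. Positive dependency is strictly better on an interval $(w_1,w_2)$, where $w_1\approx0.846$ and $w_2\approx0.902$ are explicit algebraic numbers, and negative dependency is strictly better outside $[w_1,w_2]$. The best monotone scheme always secures at least two thirds of the performance attainable under unrestricted dependency, with equality exactly on $[w_1,w_2]$.

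## 1 Introduction

How much effort a fixed budget can buy depends on how the agent's costs are linked over time. A funding agency, for instance, may choose between researchers whose circumstances persist and researchers whose easy and difficult phases alternate. It can then adapt its midterm and final awards to that choice. Which kind of researcher should it prefer?

Solan, Tabbach, and Zhao (2025), henceforth STZ, propose a two-period model with uniform costs in which this question can be posed, and they study two versions of it. In the first, the principal chooses from the Farlie–Gumbel–Morgenstern (FGM) family, which contains only weak dependency of one shape. Their computations favor the most negative member when the budget $w$ is below $0.86$ or above $1$, and find independence nearly optimal in between. In the second version, any joint distribution is allowed. The optimum is then $\min\{2w,2\}$ expected performances, but for $\frac12<w<1$ it requires a dependency that is neither positive nor negative. Thus neither version says which sign is better in general.

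In this paper, we restrict only the sign. Costs are *positively dependent* if a higher first cost shifts the distribution of the second cost upward, and *negatively dependent* if it shifts it downward. We solve the principal's problem over all distributions of either kind. There are three regimes.

When $w<w_1\approx0.846$, negative dependency is optimal. The principal mainly rewards the first performance and relies on one of the two periods being cheap.

When $w_1<w<w_2\approx0.902$, a simple positive dependency outperforms every negative one. Agents belong to a low-cost class or a high-cost class and stay in that class. The principal pays only for two performances.

When $w>w_2$, negative dependency is optimal again, now with a rule that mainly rewards the second performance. For $w<1$, the optimal distribution we construct matches first and second costs partly along a hyperbola.

To see why the sign can change, suppose that the principal pays only for two performances. If the two costs always add up to $1$, a budget of $1$ makes everyone perform twice, whereas a budget of $0.88$ makes no one perform. Other negative dependencies soften this collapse, but we show that at $w=0.88$ none of them yields more than $1.141$ expected performances under any rule. Now suppose that a fraction $\alpha$ of the agents draw both costs independently and uniformly from $[0,\alpha]$. The most reluctant of them expects a total cost of $\frac32\alpha$. With $\alpha=\frac23w$ they all perform twice, which yields $\frac43w\approx1.173$.

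The main work lies in the upper bounds. Under a general monotone dependency, the agents who perform in period 1 need not be those whose cost is below a threshold. We handle this with two inequalities that hold whatever the set of performing types.

Section 2 reviews earlier work, and Section 3 sets out the model. Sections 4 and 5 treat positive and negative dependency. Section 6 compares them, and Section 7 concludes. The proofs of the propositions are in the Appendix.

## 2 Related Literature

The model is due to STZ, who build on the analysis of constrained sanctions by Leshem and Tabbach (2023). STZ solve the independent and unrestricted cases. For the FGM family, they prove comparative statics under two fixed rules and optimize numerically. They also identify the two forces that matter here: grouping low costs together, and offsetting a high cost with a low one. We determine which force prevails when the dependency must have a single sign.

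Immorlica, Wu, and Lucier (2024) study static incentives under an ex post budget. Liu (2025) studies dynamic rewards with limited liability and independent costs. In both papers the cost distribution is given. Negative dependency benefits the designer in dynamic allocation without money (Guo and Hörner, 2020), and it is a sufficient condition for profitable bundling (Chen and Riordan, 2013). In our setting its advantage fails on an interval of budgets, even after its shape is optimized.

Our notion of sign is the regression dependence of Lehmann (1966). The corresponding copulas are called stochastically increasing or decreasing (see Siburg and Strothmann, 2020). They include the FGM, Gaussian, and Frank families (see Ansari and Rockel, 2023), so our upper bounds apply to all of these. Recent work solves extremal problems for rank correlations over these classes by working with conditional distribution functions (Ansari and Rockel, 2025; Rockel, 2025). We use the same representation, but our objective depends on an agent's best response. Our optimal positive dependency is a standard object, an ordinal sum of independence copulas. Such sums are also extremal in Rockel (2025).

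## 3 Model

A principal (she) faces a risk-neutral agent (he) for two periods, with no discounting. Performing a task costs the agent $A$ in period 1 and $B$ in period 2. Each cost is uniform on $[0,1]$, and the agent privately learns it at the start of its period. His actions are observed. We call the realization $a$ of $A$ his *type*.

As in STZ, a *rewarding rule* is a non-negative triple $(x,y,z)$. The agent receives $x$ for performing in period 1. For performing in period 2, he receives $z$ if he performed in period 1 and $y$ otherwise. The budget requires $x+z\le w$ and $y\le w$. All types face the same rule, and an indifferent agent performs.

A *scheme* consists of a joint distribution $G$ of $(A,B)$ and a rewarding rule, both known to the agent. The principal maximizes the *performance level* $\pi$, the expected number of performances. For $w\ge\frac32$, independent costs already yield $\pi=2$, so we assume throughout that $0<w<\frac32$.

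Write $G_a(t)=P(B\le t\mid A=a)$.

**Definition 1.** The distribution $G$ is *positively dependent* if some version of $G_a(t)$ is nonincreasing in $a$ for every $t$. It is *negatively dependent* if some version is nondecreasing in $a$ for every $t$. A scheme is *monotone* if its distribution is of either kind.

Let $V^+(w)$ and $V^-(w)$ be the suprema of $\pi$ over schemes with positively and negatively dependent costs, respectively.

### 3.1 The agent's response

In period 2 the agent performs whenever the reward covers his cost. Since $\mathbb E[(z-B)^+\mid A=a]=\int_0^zG_a(t)\,dt$, the set of types who perform in period 1 is

$$E=\{a\in[0,1]:a\le u(a)\},\qquad u(a)=x+\int_y^zG_a(t)\,dt. \tag{1}$$

The performance level is

$$\pi=\min\{y,1\}+\int_E\bigl(1+G_a(z)-G_a(y)\bigr)\,da. \tag{2}$$

**Lemma 1.** *For any $G$, it is without loss to assume that $x+z=w$ and $y,z\le\min\{w,1\}$.*

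*Proof.* If $y>1$, lower it to $1$. If $z>1$, move the excess to $x$. Then raise $x$ to $w-z$. These changes do not lower $u$, and they leave the first term and the non-negative integrand in (2) unchanged. ∎

We call a rule *front-loaded* if $z\le y$ and *back-loaded* if $z\ge y$. The changes in Lemma 1 preserve both properties. The extreme cases are STZ's *purely sufficient* rule $(w,w,0)$ and *purely sustained* rule $(0,0,w)$.

## 4 Positive Dependency

We start with the scheme described in the Introduction.

**Definition 2.** In the *two-class scheme*, the rule is purely sustained. With probability $\alpha=\frac23w$, the costs are independent and uniform on $[0,\alpha]$. Otherwise they are independent and uniform on $(\alpha,1]$.

This distribution is positively dependent. A type $a\le\alpha$ has $u(a)=w-\frac\alpha2=\alpha$ and performs twice, so $V^+(w)\ge\frac43w$.

**Proposition 1.** *Suppose the costs are positively dependent.*

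*(i) Under every back-loaded rule, $\pi\le\frac43w$.*

*(ii) Under every front-loaded rule,*

$$\pi\le w+\frac w{1+w}\qquad\text{and}\qquad\pi<\max\Bigl\{\frac{4w}3,\ \frac{9+8w}{14}\Bigr\}.$$

*In particular, for $\frac{27}{32}\le w<\frac32$ we have $V^+(w)=\frac43w$, and the two-class scheme attains it.*

*Proof.* See Appendix A.2. ∎

Positive dependency lets the principal assign the high second costs to agents who would not perform anyway. Its drawback is that, among the performers, the type with the highest first cost also has the worst prospects. The best she can do is to make his prospects equal to those of the other performers. This is why costs are independent within the low-cost class.

## 5 Negative Dependency

Perfect negative dependency, $B=1-A$, settles the extreme budgets. With the purely sufficient rule it yields $2w$ for $w\le\frac12$. With the purely sustained rule it yields $2$ for $w\ge1$. Both are optimal, because no agent performs at a cost above $w$.

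For the remaining budgets we introduce two families of schemes. The first gives every agent the same chance of a cheap second period.

**Definition 3.** Let $\frac12\le w\le1$, and let $\alpha,\sigma\in[0,1]$ satisfy

$$\alpha(1-\sigma+\sigma^2)+2\sigma-\sigma^2\le w,\qquad 1-\alpha(1-\sigma)\le w. \tag{3}$$

In the corresponding *windfall scheme*, with probability $\sigma$ and independently of $A$, the cost $B$ is drawn uniformly from $[0,\sigma]$. Otherwise $B=1-(1-\sigma)A$. The rule is

$$(x,y,z)=\bigl(w-\sigma,\ 1-\alpha(1-\sigma),\ \sigma\bigr).$$

The marginals are uniform, the dependency is negative, and the rule is front-loaded. A type $a<\alpha$ has $G_a(t)=\sigma$ on $[z,y]$. Hence $u(a)=w-\sigma-\sigma(1-\alpha)(1-\sigma)$, which is at least $\alpha$ by (3). By (2), $\pi\ge y+\alpha=1+\alpha\sigma$. Define

$$\phi(w)=1+\max\{\alpha\sigma:\ (\alpha,\sigma)\in[0,1]^2\text{ satisfies (3)}\}.$$

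The second family spreads the cheap second periods so that every type who starts is just willing to do so.

**Definition 4.** Let $\frac78\le w<1$. In the *hyperbolic scheme*, the rule is $(0,y,w)$ with $y=\sqrt{\frac{1-w^2}{w(2+w)}}<w$. For $t\in[0,1]$, let $\hat t$ be the point of $[y,w]$ nearest to $t$, and put $L(t)=\sqrt{1-w^2+\hat t^{\,2}}$. The distribution is given by

$$G_a(t)=\begin{cases}t/L(t),&a\ge1-L(t),\\0,&a<1-L(t).\end{cases}$$

Both $L(t)$ and $t/L(t)$ are continuous, nondecreasing, and equal to $1$ at $t=1$. Each $G_a$ is therefore a distribution function. Moreover, $\int_0^1G_a(t)\,da=t$, and $G_a(t)$ is nondecreasing in $a$. Part of the mass lies on the hyperbola $(1-A)^2-B^2=1-w^2$.

On $(y,w)$ we have $t/L(t)=L'(t)$, so (1) gives $u(a)=\min\{a,1-L(y)\}$. The types $a<1-L(y)$ therefore perform in period 1, and they have $G_a(y)=0$ and $G_a(w)=w$. Since $L(y)=(1+w)y$, the performance level is

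$$y+(1+w)\bigl(1-L(y)\bigr)=1+w-\sqrt{w(2+w)(1-w^2)}=:\psi(w).$$

We use the last formula to define $\psi$ on all of $[\frac12,1]$.

**Proposition 2.** *The optimal performance level under negative dependency is*

$$V^-(w)=\begin{cases}2w,&w\le\frac12,\\ \max\{\phi(w),\psi(w)\},&\frac12\le w\le1,\\2,&w\ge1.\end{cases}$$

*Moreover, $\phi\ge\psi$ on $[\frac12,\frac78]$. Hence for $\frac12<w<1$, either a windfall scheme or the hyperbolic scheme attains $V^-(w)$.*

*Proof.* See Appendix A.3. ∎

As $w$ approaches $1$ from below, the shortfall $2-V^-(w)$ is asymptotic to $\sqrt{6(1-w)}$. A small cut in the budget thus causes a disproportionate loss. The reason is that types who do not start have the highest first costs. Negative dependency gives them prospects at least as good as anyone else's, so many cheap second periods go to agents who will not perform twice.

## 6 The Optimal Sign

Define

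$$w_1=\max_{0\le\sigma\le1}\frac{3(1-\sigma)^2(1+\sigma)}{4-7\sigma+4\sigma^2}\approx0.8459,$$

and let $w_2\approx0.9017$ be the unique root in $[0.8,1]$ of

$$p(w)=9w^4+18w^3-8w^2-24w+9.$$

We can now state the main result.

**Proposition 3.** *The optimal monotone scheme is as follows.*

*(i) If $0<w<w_1$, then $V^-(w)>V^+(w)$. For $w\le\frac12$, the distribution $B=1-A$ with the purely sufficient rule is optimal. For $w>\frac12$, a windfall scheme is optimal.*

*(ii) If $w_1<w<w_2$, then $V^+(w)>V^-(w)$, and the two-class scheme is optimal.*

*(iii) If $w_2<w<\frac32$, then $V^-(w)>V^+(w)$. For $w<1$, the hyperbolic scheme is optimal. For $w\ge1$, the distribution $B=1-A$ with the purely sustained rule is optimal.*

*At $w_1$ and $w_2$, both signs yield $\frac43w$.*

*Proof.* See Appendix A.4. ∎

The unrestricted optimum is $\min\{2w,2\}$ (STZ, Section 6), and $V^+(w)\ge\frac43w$. Proposition 3 therefore gives the largest relative loss from requiring monotonicity.

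**Corollary 1.** *The best monotone scheme attains at least two thirds of the unrestricted optimum. It attains exactly two thirds if and only if $w_1\le w\le w_2$.*

The table compares the performance levels. The values for independent costs come from STZ's Proposition 1.

| $w$ | Independent | Best positive | Best negative | Unrestricted |
|---|---|---|---|---|
| 0.75 | 0.882 | at most 1.072 | **1.096** | 1.50 |
| 0.88 | 0.981 | **1.173** | 1.141 | 1.76 |
| 0.95 | 1.035 | 1.267 | **1.427** | 1.90 |
| 1.00 | 1.074 | 1.333 | **2.000** | 2.00 |

The two reversals reflect the two uses of negative dependency. It can secure one performance from everyone, but this is achieved already at $w=\frac12$, and further money buys little. It can also make two performances affordable to almost everyone, but only when $w$ is close to $1$. The return to the two-class scheme is proportional to the budget. It overtakes the first use shortly before the second becomes effective.

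**Remark 1.** Two findings for the FGM family are specific to that family. First, independence is far from optimal at the intermediate budgets in the table. Second, STZ's Proposition 2 shows that under the purely sustained rule with $w<1$, performance increases in the FGM parameter. In general, the ranking of the signs can be the opposite. The construction in Definition 4 with $y=0$ yields $(1+w)(1-\sqrt{1-w^2})$ under this rule. At $w=0.95$ this is about $1.341$, which exceeds $V^+(0.95)$.

**Remark 2.** The schemes above leave some types indifferent in period 1. An arbitrarily small addition to $x$, and hence to the budget, makes their incentives strict.

## 7 Conclusion

We solved the two-period problem with uniform costs over all stochastically monotone dependencies. Negative dependency is optimal for low and high budgets, as STZ's parametric analysis suggests. On a short intermediate interval, the principal strictly prefers agents with persistent cost classes, whom she pays only for completing both tasks.

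For $w<\frac{27}{32}$ we have only bounded $V^+(w)$. The bounds suffice to identify the optimal monotone scheme, but we have not determined the exact value of the inferior sign there. Other marginal distributions, and weaker notions of sign such as quadrant dependence, are also left open.

## A Appendix

All rules are normalized as in Lemma 1. We write $|S|$ for the Lebesgue measure of $S$, and $E^c=[0,1]\setminus E$.

### A.1 Two inequalities for the types who wait

In two of the four combinations of sign and rule, $u$ is nondecreasing, so $E$ need not be an interval. In both of them,

$$u(a)=c+\int_\ell^rH_a(t)\,dt,\qquad c\ge0,\quad0\le\ell\le r\le1,$$

where $H_a$ is the conditional distribution function of a uniform variable given $A=a$, and $H_a(t)$ is nondecreasing in $a$.

- Under negative dependency and a back-loaded rule, the variable is $B$, and $(c,\ell,r)=(x,y,z)$.
- Under positive dependency and a front-loaded rule, the variable is $1-B$, and $(c,\ell,r)=(w-y,\,1-y,\,1-z)$.

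Put

$$d=r-\ell,\qquad b=1-c,\qquad n(a)=H_a(r)-H_a(\ell),\qquad K^2=b^2-(r^2-\ell^2).$$

The following two lemmas assume that $b>0$ and $K^2>0$. Then $0<K\le b\le1$, and

$$[0,c]\subseteq E\subseteq[0,c+d],\qquad\int_0^1n(a)\,da=d,\qquad\int_0^1(u(a)-c)\,da=\frac{b^2-K^2}2.$$

**Lemma 2.** *Every bounded, non-negative, nondecreasing function $f$ on $[0,1]$ satisfies $\int_{E^c}f\ge K\int_0^1f$. In particular, $|E^c|\ge K$.*

*Proof.* Let $\mu(s)=|E^c\cap[s,1]|$. By integrating over the upper level sets of $f$, it suffices to show that $\mu(s)\ge K(1-s)$ for every $s\in[0,1]$.

First let $s\in E$ with $s\ge c$. For $a\ge s$, put $\gamma(a)=|E^c\cap[s,a]|$. As $u$ is nondecreasing, $u(a)\ge\sup(E\cap[s,a])\ge a-\gamma(a)$. Since $u(a)\ge a$ on $E$,

$$\int_s^1(a-u(a))\,da\le\int_{E^c\cap[s,1]}\gamma(a)\,da=\frac{\mu(s)^2}2. \tag{4}$$

Put $m=1-s$ and $\lambda=m/b\in[m,1]$. We have $\int_s^1H_a(t)\,da\le\min\{t,m\}$. The function $\min\{t,m\}-\lambda t$ is non-negative on $[0,b]$ and non-positive beyond $b$. Its integral over $[0,b]$ is $m(b-m)/2$. Hence

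$$\int_s^1(u(a)-c)\,da\le\lambda\frac{b^2-K^2}2+\frac{m(b-m)}2=\int_s^1(a-c)\,da-\frac{\lambda K^2}2.$$

With (4), this gives $\mu(s)\ge K\sqrt\lambda\ge K(1-s)$.

At $s=c$ we have $\lambda=1$, so $\mu(c)\ge K$. This covers every $s\le c$. For any remaining $s$, let $s'=\inf\bigl((E\cap[s,1])\cup\{1\}\bigr)$. By continuity, $\mu(s')\ge K(1-s')$. Therefore $\mu(s)=\mu(s')+s'-s\ge K(1-s)$. ∎

**Lemma 3.** *If $d\le K$, then*

$$\int_{E^c}(1-n(a))\,da\ge K\Bigl(1-\operatorname{arsinh}\frac dK\Bigr).$$

*Proof.* We remove the performing types in increasing order and track the average of $n$ over the types that remain. Put

$$e(a)=|E\cap[0,a]|,\qquad T_a=[0,1]\setminus(E\cap[0,a]),\qquad D(a)=|T_a|=1-e(a),$$

and let $\nu(a)=\frac1{D(a)}\int_{T_a}n$. By Lemma 2, $D\ge K$. Thus $\nu$ is absolutely continuous, $\nu(0)=d$, and almost everywhere

$$\nu'(a)=\mathbf 1_E(a)\frac{Q(a)}{D(a)^2},\qquad\text{where }Q(a)=\int_{T_a}n-D(a)n(a).$$

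*Step 1: For $a\in E$, we have $Q\le\min\{d,\sqrt{D^2-K^2}\}$.*

Fix $a\in E$, and for $t\in[\ell,r]$ define

$$R_t=\int_{T_a}H_s(t)\,ds-(1-a)H_a(t).$$

Since $T_a\supseteq(a,1]$ and $H_s(t)$ is nondecreasing in $s$, we have $R_t\ge0$. Also,

$$R_r-R_t\le\int_0^1\bigl(H_s(r)-H_s(t)\bigr)\,ds=r-t.$$

Finally, $D\ge1-a$ gives $Q\le R_r-R_\ell$. It follows that $Q\le d$ and $R_t\ge(Q-(r-t))^+$.

If $a<c$, then $D^2-K^2\ge b^2-K^2\ge d^2$, and we are done. Suppose $a\ge c$, so that $e\ge c$. Integrating the lower bound on $R_t$ gives

$$\frac{(Q^+)^2}2\le\int_\ell^rR_t\,dt=\frac{b^2-K^2}2-\int_{E\cap[0,a]}(u(s)-c)\,ds-(1-a)(u(a)-c).$$

The last integral is at least $\int_{E\cap[c,a]}(s-c)\,ds\ge(e-c)^2/2$. Moreover, $u(a)\ge a$, and

$$(1-a)(a-c)-(1-e)(e-c)=(a-e)\bigl(D-(a-c)\bigr)\ge0,$$

because $a-c\le d\le K\le D$. Using $b=D+(e-c)$, we conclude that

$$(Q^+)^2\le b^2-K^2-(e-c)^2-2D(e-c)=D^2-K^2.$$

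*Step 2: Integration.*

Let $D_0=\sqrt{K^2+d^2}$, which is at most $1$. Since $D'=-\mathbf 1_E$ almost everywhere, Step 1 gives

$$\nu(1)\le d+\int_{D_0}^1\frac d{s^2}\,ds+\int_K^{D_0}\frac{\sqrt{s^2-K^2}}{s^2}\,ds.$$

The first two terms sum to $d/D_0$. The last integrand has antiderivative $\operatorname{arcosh}(s/K)-\sqrt{s^2-K^2}/s$, so the last term is $\operatorname{arsinh}(d/K)-d/D_0$. Hence $\nu(1)\le\operatorname{arsinh}(d/K)<1$. The lemma follows from $\int_{E^c}(1-n)=|E^c|(1-\nu(1))$ and $|E^c|\ge K$. ∎

### A.2 Proof of Proposition 1

*Proof of part (i).* Here $u$ is nonincreasing. Hence $E$ is an interval with endpoints $0$ and some $\alpha$, and $u(a)\ge\alpha$ for all $a<\alpha$. If $\alpha=0$, then $\pi=y\le w$. Otherwise put

$$\eta=P(A\le\alpha,\ y<B\le z),\qquad\xi=\mathbb E\bigl[(\min\{B,z\}-y)^+\mid A\le\alpha\bigr],\qquad\kappa=\eta-\frac{\eta^2}{2\alpha}.$$

Averaging $u(a)=w-y-\int_y^z(1-G_a(t))\,dt$ over $[0,\alpha]$ gives

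$$\alpha+y+\xi\le w. \tag{5}$$

Since $B$ is uniform, the integral of $B-y$ over an event of probability $\eta$ on which $B>y$ is at least $\eta^2/2$. Thus $\xi\ge\eta^2/(2\alpha)$, and

$$\pi=y+\alpha+\eta\le w+\kappa.$$

Next, $\eta\le z$ and $P(B>t\mid A\le\alpha)\ge1-t/\alpha$. Therefore

$$y+\xi\ge\mathbb E[\min\{B,\eta\}\mid A\le\alpha]\ge\int_0^\eta\Bigl(1-\frac t\alpha\Bigr)dt=\kappa.$$

Since $\kappa\le\alpha/2$, inequality (5) gives $3\kappa\le w$. Hence $\pi\le\frac43w$.

*Proof of part (ii).* Use the notation of Appendix A.1, and put

$$k=\ell=1-y,\qquad\beta=d+\int_{E^c}(1-n(a))\,da,\qquad\Delta=\pi-w.$$

For almost every $a$ we have $n(a)=G_a(y)-G_a(z)$. Hence (2) becomes

$$\pi=2-k-\beta,\qquad\Delta=b-\beta. \tag{6}$$

Both claims hold if $\Delta\le0$, so assume $\Delta>0$. Then $0\le d<b\le1$.

*Step 1: Elementary bounds.*

Since $E\subseteq[0,c+d]$, we have $\pi\le y+c+d$, that is, $\Delta\le d$. Since $1-n(a)\ge H_a(\ell)$, and $H_a(\ell)$ is nondecreasing in $a$ with mean $k$,

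$$\beta\ge d+\int_{c+d}^1H_a(\ell)\,da\ge d+k(b-d).$$

Thus $\Delta\le y(b-d)\le y(b-\Delta)$, and

$$\Delta\le\frac{yb}{1+y}\le\frac w{1+w}.$$

This proves the first claim.

If $k\ge\frac12$, then $\Delta\le b/3$ and $b=1-w+y\le\frac32-w$. Hence $\pi\le\frac12+\frac23w<\frac{9+8w}{14}$. If $\Delta\le\frac14$, then $\pi<\frac43w$ when $w>\frac34$, and $\pi<\frac{9+8w}{14}$ otherwise. We may therefore assume that $k<\frac12$ and $\Delta>\frac14$. In that case,

$$b-d>\frac1{4y}\ge1-y=k.$$

*Step 2: Combining Lemmas 2 and 3.*

Let $K(t)=\sqrt{b^2-2kt-t^2}$, for $t$ between $0$ and the positive zero of this expression. This function is concave and decreasing, with $K(0)=b$ and $K(b-k)=k$. The constant of Appendix A.1 is $K(d)$, which is positive because $d<b-k$. Lemma 2, applied to $f(a)=H_a(\ell)$, gives

$$\beta\ge d+kK(d). \tag{7}$$

On $s\ge0$, the function $\operatorname{arsinh}s-\frac34s$ is largest at $s=\sqrt7/3$, where it equals $\ln\frac{4+\sqrt7}3-\frac{\sqrt7}4<0.135$. Lemma 3 therefore gives

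$$\beta\ge\frac d4+0.865\,K(d)\qquad\text{whenever }d\le K(d). \tag{8}$$

Set $v=\min\{0.945,\ (3.46-4k)/3\}$. Then $0<v<1$ and $v+k\le\frac v4+0.865$. Let $t^*$ solve $t^*=vK(t^*)$, and put $\beta^*=(v+k)K(t^*)$.

- If $d\le t^*$, then $d\le K(d)$. By (8) and concavity on $[0,t^*]$, we get $\beta\ge\min\{0.865\,b,\ \beta^*\}$.
- If $d>t^*$, then (7) and concavity on $[t^*,b-k]$ give $\beta\ge\min\{\beta^*,\ b-k(1-k)\}$.

Since $\beta<b-\frac14$, both cases imply $\beta\ge\beta^*$. The definition of $K(t^*)$ gives $b^2=F(\beta^*)$, where

$$F(s)=\frac{1+v^2}{(v+k)^2}\,s^2+\frac{2kv}{v+k}\,s.$$

As $F$ is increasing on $s\ge0$, equation (6) yields

$$\Delta\le\Theta(\beta),\qquad\text{where }\Theta(s)=\sqrt{F(s)}-s. \tag{9}$$

We have $k^2<\frac14$ and $kv\le k(3.46-4k)/3<\frac14$, so the leading coefficient of $F$ exceeds $1$. Hence, for $s>0$, the function $\Theta(s)$ is increasing and $\Theta(s)/s$ is nonincreasing.

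*Step 3: The case $k\le\frac5{32}$.*

Here $v=0.945$. Put $\beta_0=(2+k)/3$. Expanding,

$$9(v+k)^2\bigl(1-F(\beta_0)\bigr)=0.465125-1.2784\,k-9.591175\,k^2-5.67\,k^3.$$

The right side decreases in $k$ and exceeds $0.009$ at $k=\frac5{32}$. Hence $\Theta(\beta_0)<1-\beta_0=y/3$. If $\beta\le\beta_0$, then (9) gives $\Delta<y/3$. If $\beta>\beta_0$, then (6) gives $\Delta\le1-\beta<y/3$. As $y\le w$, we obtain $\pi<\frac43w$.

*Step 4: The case $\frac5{32}<k<\frac12$.*

Write $k=\frac5{32}+\delta$, so that $v=0.945-\frac43\delta$ and $0<\delta<\frac12$. Put $\beta_0=\frac78-k=\frac{23}{32}-\delta$, which exceeds $\frac38$. The expression $(v+k)^2\bigl((1-\delta)^2-F(\beta_0)\bigr)$ is a quartic in $\delta$. Expanding it and rounding each coefficient down shows that it is at least

$$0.001+0.09\,\delta+0.34\,\delta^2+0.05\,\delta^3-0.78\,\delta^4.$$

This is positive for $0<\delta<\frac12$. Hence $\Theta(\beta_0)<1-\delta-\beta_0=\frac9{32}$. By (6), $\beta-\beta_0=\frac98-\pi$.

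If $\beta\le\beta_0$, then $\Delta<\frac9{32}\le\frac\pi4$, so $\pi<\frac43w$. If $\beta>\beta_0$, then

$$\pi-w<\frac9{32}\cdot\frac\beta{\beta_0}\le\frac9{32}+\frac34\Bigl(\frac98-\pi\Bigr),$$

which rearranges to $\pi<\frac{9+8w}{14}$. This proves part (ii).

The last assertion of the proposition follows because $\frac{9+8w}{14}\le\frac43w$ exactly when $w\ge\frac{27}{32}$. ∎

### A.3 Proof of Proposition 2

Section 5 settles $w\le\frac12$ and $w\ge1$ and provides the constructions. Let $\frac12\le w<1$. It remains to prove the upper bound, and that $\psi\le\phi$ for $w\le\frac78$.

We first record three lower bounds on $\phi$. Take $\sigma=0,\frac18,\frac14$, and choose $\alpha$ so that the first constraint in (3) binds. This gives $\alpha=w,\ \frac{64w-15}{57},\ \frac{16w-7}{13}$, respectively. The second constraint holds in the ranges shown, so

$$\phi(w)\ge\begin{cases}1,&w\ge\frac12,\\[2pt]1+\frac{64w-15}{456},&w\ge\frac58,\\[2pt]1+\frac{16w-7}{52},&w\ge0.73.\end{cases} \tag{10}$$

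*Case 1: The rule is front-loaded.*

Here $u$ is nonincreasing. As before, $E$ is an interval with endpoints $0$ and $\alpha$, and $u\ge\alpha$ on $[0,\alpha)$. By (2), $\pi\le y+\alpha$. Since $\phi\ge1$, we may assume $\pi>1$, and then $\alpha>0$.

Let $s=P(B\le z\mid A\le\alpha)$. Negative dependency implies $s\le z$. Moreover,

$$\pi=y+P(A\le\alpha,\ B>y)+\alpha s\le1+\alpha s.$$

Thus $\sigma=(\pi-1)/\alpha$ satisfies $0<\sigma\le s\le z$. From $\pi\le y+\alpha$ we get

$$w\ge y\ge1-\alpha(1-\sigma).$$

Averaging $u(a)=w-z-\int_z^yG_a(t)\,dt$ over $[0,\alpha]$ gives $\alpha\le w-z-(y-z)s$. Therefore

$$w\ge\alpha+z(1-\sigma)+y\sigma\ge\alpha+\sigma(1-\sigma)+\sigma\bigl(1-\alpha(1-\sigma)\bigr).$$

The last two displays are the constraints (3). Hence $\pi=1+\alpha\sigma\le\phi(w)$.

*Case 2: The rule is back-loaded.*

Put $\varepsilon=1-w$. In Appendix A.1 we now have $b=\varepsilon+z>0$ and $K^2=y^2+\varepsilon(\varepsilon+2z)>0$. Lemma 2, applied to $f(a)=1+G_a(z)$, gives

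$$\pi=1+z-\int_{E^c}\bigl(1+G_a(z)-G_a(y)\bigr)\,da\le1+z+y-(1+z)K.$$

Since $(1+z)^2=1+z(2+z)$, the Cauchy–Schwarz inequality gives $(1+z)K\ge y+\sqrt{\varepsilon z(2+z)(\varepsilon+2z)}$. Hence

$$\pi\le\Psi_\varepsilon(z):=1+z-\sqrt{\varepsilon z(2+z)(\varepsilon+2z)}.$$

Note that $\Psi_\varepsilon(0)=1$ and $\Psi_\varepsilon(w)=\psi(w)$. For $z>0$, write

$$\Psi_\varepsilon(z)=1+z\bigl(1-\sqrt{\varepsilon\chi(z)}\bigr),\qquad\chi(z)=4+\varepsilon+2z+\frac{2\varepsilon}z.$$

*Step 1: $\varepsilon\le\frac18$.* We show that $\max\{1,\Psi_\varepsilon\}$ is nondecreasing on $[0,w]$, so that $\pi\le\max\{1,\psi(w)\}$.

On $(0,\sqrt\varepsilon]$ this holds because $\chi$ decreases. On $[\sqrt\varepsilon,w]$, put $\zeta=z-\varepsilon/z$. Then

$$\Psi_\varepsilon'(z)=1-\sqrt{\varepsilon(\chi+\zeta)^2/\chi}.$$

Both $\chi$ and $\zeta$ increase on this interval, and $0\le\zeta\le\chi$. Hence $(\chi+\zeta)^2/\chi$ is largest at $z=w$. At that point,

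$$\chi=6-\varepsilon+\frac{2\varepsilon}w\ge6+\varepsilon,\qquad\chi+\zeta=7-2\varepsilon+\frac\varepsilon w\le7.$$

As $49\varepsilon\le6+\varepsilon$, we obtain $\Psi_\varepsilon'\ge0$.

*Step 2: $\varepsilon\ge\frac18$.* We show that $\Psi_\varepsilon(z)\le\phi(w)$ for all $z\in[0,w]$. Taking $z=w$ then also gives $\psi(w)\le\phi(w)$.

If $\varepsilon\le\frac15$, then Step 1 and (10) give

$$\Psi_\varepsilon(z)\le\Psi_{1/8}(z)\le\psi(\tfrac78)<1.11<\phi(w).$$

If $\varepsilon>\frac15$, then $\chi\ge(2+\sqrt\varepsilon)^2>5$, so $\Psi_\varepsilon(z)\le1\le\phi(w)$. ∎

### A.4 Proof of Proposition 3

*Case 1: $w<\frac{27}{32}$.*

For $w\le\frac12$, Propositions 1 and 2 give

$$V^+(w)\le\max\Bigl\{\frac{4w}3,\ w+\frac w{1+w}\Bigr\}<2w=V^-(w).$$

For $\frac12<w<\frac{27}{32}$, they give $V^+(w)\le\frac{9+8w}{14}$ and $V^-(w)=\phi(w)$. We compare $\frac{9+8w}{14}$ with the three linear bounds in (10). It is below the first for $w<\frac58$. It is below the second on $[\frac58,0.73]$, since at the endpoints $1<1.05$ and $1.06<1.069$. It is below the third exactly when $w<\frac{27}{32}$. Hence $V^+(w)<V^-(w)$.

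*Case 2: $\frac{27}{32}\le w\le1$.*

Now $V^+(w)=\frac43w$. We compare it with $\phi$ and with $\psi$.

Let $\Gamma(\sigma)$ be the ratio maximized in the definition of $w_1$, whose denominator is always positive. On $[0,1)$, the derivative $\Gamma'$ has the sign of $3-13\sigma+10\sigma^2-4\sigma^3$, which is strictly decreasing. Thus $\Gamma$ has a unique maximizer $\sigma_1\in(0.28,0.29)$, and $w_1>\Gamma(\frac14)=\frac{27}{32}$.

The first constraint in (3) implies

$$1+\alpha\sigma-\frac{4w}3\le\frac{4-7\sigma+4\sigma^2}{3(1-\sigma+\sigma^2)}\bigl(\Gamma(\sigma)-w\bigr),$$

with equality when it binds. At $\sigma=\sigma_1$, the binding value of $\alpha$ lies in $(0.4,0.7)$. Then $\alpha(1-\sigma_1)>0.28>1-w$, so the second constraint holds as well. Therefore $\phi(w)-\frac43w$ has the sign of $w_1-w$.

Next, $\psi(w)-\frac43w$ has the sign of

$$9\Bigl[\Bigl(1-\frac w3\Bigr)^2-w(2+w)(1-w^2)\Bigr]=p(w).$$

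On $[0.8,1]$, the polynomial $p$ is convex and $p'(0.8)>0$, so it is strictly increasing. Also, $p(0.9)<0<p(0.902)$. Hence $\psi(w)-\frac43w$ has the sign of $w-w_2$.

Since $V^-=\max\{\phi,\psi\}$ and $w_1<\frac78<w_2$, the comparisons and the optimality of the stated schemes follow.

*Case 3: $1<w<\frac32$.*

Here $V^+(w)=\frac43w<2=V^-(w)$. ∎
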